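# OPTIMAL CONVEX WEIGHTS FOR NEAREST NEIGHBOR AND CONVEX MIXTURES IMPUTATION WITH TWO OR MORE COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a fixed number $k$ of neighbors, nearest neighbor imputation and the convex mixtures imputation of Ning, Liou and Cheng (2019) exceed the efficient variance for a mean by at least a constant times $1/k$. We determine how far this excess can be reduced by changing only the convex weights on the same $k$ neighbors, using the covariates and response indicators. We assume $d\ge2$ covariates with a density, moment conditions on the response, and a measurable response probability $p$ that is bounded away from one and has $E(1/p)<\infty$. We prove a lower bound $\Delta_k$ on the large-sample excess variance and attain it by a quadratic program. Let $q$ be the smallest missing rate. For $d=2$, $\log\Delta_k\sim-2\{qk/(\pi\gamma^2)\}^{2/3}$ as $k\to\infty$, where $\gamma$ is the constant of planar minimax matching. For $d\ge3$, $-\log\Delta_k$ has exact order $qk$. Variances are taken about the conditional bias. With two bounded covariates and a continuously differentiable regression function, the nearest neighbor bound is also attained with negligible bias.

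**Key words and phrases:** Convex mixtures estimation, efficiency bound, k-nearest neighbor imputation, load balancing, minimax matching.

## 1. Introduction

Nearest neighbor imputation fills in a missing response from a few similar units. Some observed units happen to be used much more often than others, and this uneven use costs variance. This paper asks how much of that cost is unavoidable.

Consider a random sample $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, with $X_i\in\mathbb R^d$, in which $Y_i$ is observed only when $\delta_i=1$. Responses are missing at random, so that $P(\delta=1\mid X,Y)=p(X)$. The target is $\mu=EY$. Write $m(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $Y$. Units with $\delta=1$ are *donors* and the others are *recipients*. Let $\mathcal N_i$ be the set of the $k$ donors nearest to recipient $i$ in Euclidean distance.

For a kernel $W$ and bandwidth $h$, put $W_{ij}=W((X_i-X_j)/h)$ and
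$$
\hat m_{KR}(X_i)=\frac{\sum_jW_{ij}\delta_jY_j}{\sum_jW_{ij}\delta_j},\qquad w_i=\frac{\sum_jW_{ij}\delta_j}{\sum_jW_{ij}}. \tag{1.1}
$$
Under smoothness conditions, kernel regression (KR) imputation has the efficient asymptotic variance (Cheng (1994))
$$
\sigma^2_{KR}=Var\{m(X)\}+E\{\sigma^2(X)/p(X)\}. \tag{1.2}
$$
The $k$-nearest neighbor (NN) method imputes the average response over $\mathcal N_i$. Ning, Liou and Cheng (2019) proposed the convex mixtures (CM) imputation, which gives weight $w_i$ to the kernel estimate and $1-w_i$ to that average. They sought stability when $p$ jumps or approaches zero, and studied those situations by simulation. Their variance formulas, stated for smooth $p$, add a penalty of order $1/k$ to (1.2).

For equal NN weights, the exact penalty was found by Abadie and Imbens (2006) when $d=1$ and by Chen and Han (2024) for general $d$. With bias correction, efficiency is recovered when $k$ grows with $n$ (Lin, Ding and Han (2023)). Kallus (2020) and Armstrong and Kolesár (2021) choose matching weights by trading worst-case bias against the sum of squared donor weights. Hui and Chan (2026) reduce the variance at fixed $k$ by rematching unused donors, and analyze the gain for a scalar covariate. To our knowledge, the smallest penalty possible with the given $k$ neighbors has not been determined for multivariate covariates.

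We show that it is $\exp\{-(c+o(1))k^{2/3}\}$ for two covariates, and we identify $c$. For three or more covariates it is exponentially small in $k$. Here $n\to\infty$ first, the weights are convex and do not use the responses, and variance is measured about the conditional bias. The function $p$ may jump and may approach zero, provided that $E\{1/p(X)\}<\infty$ and $p$ stays away from one.

The proofs connect imputation with load balancing (Hajek (1990, 1996)) and minimax matching (Leighton and Shor (1989); Shor and Yukich (1991)). The planar matching constant is taken from Cheng, Otto, Palmieri and Wachtel (2026), whose method of coarse-graining and Gaussian coupling we also use. A related use of the Leighton–Shor exponent appears in Ding and Wirth (2023).

Section 2 defines the optimal weights and states the variance bound. Section 3 gives the size of the bound, and Section 4 discusses its scope. The Appendix contains the conditions and all proofs.

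## 2. Balanced Convex Mixtures Imputation

By *weights* we mean numbers $a_{ij}\ge0$, for recipients $i$ and donors $j$, that vanish unless $j\in\mathcal N_i$ and satisfy $\sum_ja_{ij}=1$. They may be any measurable functions of $\mathcal X=\{(X_i,\delta_i)\}_{i\le n}$. Define
$$
\hat\mu_{NN}=\frac1n\sum_i\Big\{\delta_iY_i+(1-\delta_i)\sum_ja_{ij}Y_j\Big\}, \tag{2.1}
$$
$$
\hat\mu_{CM}=\frac1n\sum_i\Big[\delta_iY_i+(1-\delta_i)\Big\{w_i\hat m_{KR}(X_i)+(1-w_i)\sum_ja_{ij}Y_j\Big\}\Big], \tag{2.2}
$$
with $w_i\hat m_{KR}(X_i)=0$ when $w_i=0$. The usual estimators have $a_{ij}=1/k$. The event that there are fewer than $k$ donors has vanishing probability and is ignored.

The *load* of donor $j$ is $L_j=\sum_ia_{ij}$. Weights are *balanced* if they minimize
$$
\sum_jL_j^2. \tag{2.3}
$$
This is a convex quadratic program with at most $kn$ variables. It needs no estimate of $p$ or $\sigma^2$. The following property is familiar from load balancing (Hajek (1990)).

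**Lemma 1.** *For a finite set of recipients, the balanced loads are unique. If recipients are added and the donors are kept fixed, no balanced load decreases.*

Near a point $x$, the sample resembles two Poisson processes whose intensities have ratio $\rho(x)=\{1-p(x)\}/p(x)$. We therefore introduce the *Poisson model*, in which donors and recipients are independent Poisson processes on $\mathbb R^d$ with intensities $1$ and $\rho$. Define the load of a donor in this model as the supremum of its balanced loads over all finite sets of recipients. Let $E^0$ denote expectation for a typical donor, that is, for a donor added at the origin. Put
$$
e_k(\rho)=E^0(L-\rho)^2,\qquad \Delta_k=E\big[\sigma^2(X)\lambda^2(X)p(X)\,e_k(\rho(X))\big], \tag{2.4}
$$
where $\lambda=1$ for (2.1) and $\lambda=1-p$ for (2.2).

For either estimator $\hat\mu$, write
$$
V_n=n\,Var(\hat\mu\mid\mathcal X),\qquad B_n=E(\hat\mu\mid\mathcal X)-\frac1n\sum_im(X_i).
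$$
Also put $q=\operatorname{ess\,inf}\{1-p(X)\}$. Condition (S) of the Appendix requires a density for $X$, $E\{1/p(X)\}<\infty$, $q>0$, and moment conditions on $Y$. Conditions (W) and (H) concern the kernel and bandwidth, and are needed only for (2.2).

**Theorem 1.** *Assume (S), (W) and (H), fix $k$, and let $\hat\mu$ be (2.1) or (2.2).*

*(i) For every sequence of weights,*
$$
V_n\ge E\{\sigma^2(X)/p(X)\}+\Delta_k-o_p(1),
$$
*and every subsequential limit law of $\sqrt n(\hat\mu-\mu-B_n)$ has variance at least $\sigma^2_{KR}+\Delta_k$.*

*(ii) For balanced weights, $V_n\to E\{\sigma^2(X)/p(X)\}+\Delta_k$ in probability, and*
$$
\sqrt n(\hat\mu-\mu-B_n)\to N(0,\sigma^2_{KR}+\Delta_k).
$$

For comparison, give preassigned convex weights $a_1,\dots,a_k$ to the ranks $1,\dots,k$. The proof of (ii) applies with the corresponding load in (2.4). The region in which the typical donor has a given rank has mean volume one. Conditioning on the donors therefore shows that this load has variance at least $\rho\sum_ra_r^2\ge\rho/k$. Every such rule, including equal weights, has a penalty of at least
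$$
k^{-1}E\big[\sigma^2(X)\lambda^2(X)\{1-p(X)\}\big]. \tag{2.5}
$$

When $k=1$ the weights are forced, and $e_1(\rho)=\rho+\rho^2v_d$, where $v_d>0$ is the variance of the volume of the typical Poisson–Voronoi cell. This agrees with Chen and Han (2024). Formulas (2.4) and (2.5) of Ning, Liou and Cheng (2019) contain no Voronoi term and so need correction. We do not use them.

Centering at $B_n$ is customary for multivariate matching. With two covariates it can be avoided. Partition the plane into squares of area $b/n$. Call a recipient *internal* if its square contains the smallest closed ball centered at it that holds $k$ donors. The *blockwise* weights balance the internal recipients of each square, and equal $1/k$ for the other recipients.

**Theorem 2.** *Assume (S) with $d=2$, and fix $k$. Suppose that $X$ is bounded and that $m$ extends to a continuously differentiable function on $\mathbb R^2$. If $b=b_n\to\infty$ sufficiently slowly, the blockwise weights give*
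$$
\sqrt n(\hat\mu_{NN}-\mu)\to N(0,\sigma^2_{KR}+\Delta_k).
$$

## 3. Size of the Optimal Penalty

For two measures of equal mass, let $\mathcal W$ be the least $r$ such that one can be transported to the other without moving any mass farther than $r$. Let $\nu$ put unit masses at $\ell^2$ independent uniform points of $[0,\ell]^2$. Cheng, Otto, Palmieri and Wachtel (2026, Theorem 1) sharpened the theorem of Leighton and Shor (1989) by proving that the limit
$$
\gamma=\lim_{\ell\to\infty}\frac{E\,\mathcal W(\nu,\mathrm{Leb}|_{[0,\ell]^2})}{(\log\ell)^{3/4}}\in(0,\infty) \tag{3.1}
$$
exists.

**Theorem 3.** *Assume (S) with $d=2$. For both choices of $\lambda$,*
$$
\lim_{k\to\infty}\frac{\log\Delta_k}{k^{2/3}}=-2\Big(\frac{q}{\pi\gamma^2}\Big)^{2/3}. \tag{3.2}
$$

**Theorem 4.** *Assume (S) with $d\ge3$. There are constants $0<c_d\le C_d<\infty$, depending only on $d$, such that for both choices of $\lambda$,*
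$$
c_dq\le\liminf_{k\to\infty}\frac{-\log\Delta_k}{k}\le\limsup_{k\to\infty}\frac{-\log\Delta_k}{k}\le\min\Big\{\frac q{1-q},\,C_dq\Big\}. \tag{3.3}
$$

Thus balancing replaces (2.5) by a penalty that decreases faster than every power of $k$. By Theorem 1(i), no other convex weights based on $\mathcal X$ improve on it.

The exponent $2/3$ has a simple explanation. In the planar Poisson model, a recipient reaches donors up to a distance of about $\sqrt{k/\pi}$. Equalizing the loads in a square of side $\ell$ requires a reach of about $\gamma(1-p)^{-1/2}(\log\ell)^{3/4}$. Loads can be equalized up to the side $\ell$ at which these two distances agree. What remains is the fluctuation of the ratio of recipients to donors in such a square, whose variance has order $\ell^{-2}$. The lower bound must also exclude help from donors and recipients outside the square. Lemma 5(b) in the Appendix does this.

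Simulation Case 1 of Ning, Liou and Cheng (2019) is an example. It has two uniform covariates, a polynomial regression function, and a response probability that jumps among the values $0.7$, $0.2$ and $0.8$. Theorems 1–3 apply with $q=0.2$. The rate (3.2) is set by the region with the *highest* response rate, where recipients are scarcest relative to donors.

## 4. Discussion

The $1/k$ penalty of NN and CM imputation comes from weighting each recipient's donors without regard to their other uses. Coordinating the weights removes nearly all of it for large $k$, and requires no smoothness of $p$. For the NN estimator with Lipschitz $m$, the usual bound on $|B_n|$ by the distances to the $k$th neighbors is unaffected, since the donors are unchanged.

Theorems 3 and 4 concern an iterated limit and do not quantify the gain at a particular small $k$. For $d\ge3$ we have not determined the constant in the exponent, and we do not claim that $B_n$ is negligible. The lower bound does not cover negative or response-dependent weights, or the CMIPW and CR estimators of Ning, Liou and Cheng (2019).

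## Appendix

The conditions are as follows.

**(W)** $W$ is a continuous symmetric probability density on $\mathbb R^d$ with compact support, and $W(0)>0$.

**(H)** $h\to0$ and $nh^d\to\infty$.

**(S)** $X$ has a density $f$ on $\mathbb R^d$, $d\ge2$. The function $p$ is measurable, $E\{1/p(X)\}<\infty$, and $q>0$. Also $Em^2(X)<\infty$, $\sigma^2(X)>0$ almost surely, and $E\{|Y-m(X)|^3\mid X\}$ is bounded.

Constants $c,C$ may change from line to line. Let $K_j=\#\{i:j\in\mathcal N_i\}$, so that $L_j\le K_j$ for all weights.

We use the cone argument of Stone (1977). Cover $\mathbb R^d$ by finitely many cones with vertex $y$ and angular diameter less than $\pi/3$. If $x$ and $x'\ne y$ lie in one cone and $|x'-y|\le|x-y|$, then $x'$ is closer to $x$ than $y$ is. This has two consequences.

**(C1)** In a finite set, at most $Ck$ points have $y$ among their $k$ nearest neighbors.

**(C2)** Suppose that the points of a set are independently donors, each with probability at least $\varepsilon$. In each cone, only recipients nearer to $y$ than the cone's $k$th donor can use a donor at $y$. Their number is dominated by a negative binomial variable. Hence the number of recipients in the set that can use $y$ has $t$th moment at most $C_{t,\varepsilon}k^t$.

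### Proof of Lemma 1

The feasible load vectors form a compact convex set, on which (2.3) is strictly convex. This gives uniqueness. At a minimizer, $a_{ij}>0$ only if $L_j$ is the least load in $\mathcal N_i$.

Let $L'$ be the balanced loads after recipients are added. Suppose that $A=\{j:L'_j\le t<L_j\}$ is nonempty for some $t$. If recipient $i$ originally gave positive weight to $A$, then $L>t$ throughout $\mathcal N_i$ and $\min_{\mathcal N_i}L'\le t$. In the new solution, all its weight therefore goes to $A$. Hence $\sum_AL'_j\ge\sum_AL_j$, a contradiction. ∎

### Properties of the Poisson model

For a cube $Q$ of volume $v$, let $L^Q$ be the balanced loads from its internal recipients, defined as in Section 2. These loads depend only on the points in $Q$. Put
$$
M_t(v,\rho)=v^{-1}E\sum_{j\in Q}(L_j^Q)^t,\qquad t=1,2.
$$

**Lemma 2.** *In the Poisson model, the loads $L_j$ are almost surely produced by some weights. Moreover, $M_t(v,\rho)\le E^0L^t<\infty$ and $M_t(v,\rho)\to E^0L^t$ as $v\to\infty$. Finally, $E^0L=\rho$, and $e_k(\rho)/\rho^2$ is nonincreasing in $\rho$.*

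*Proof.* By (C2), $E^0K^t\le C_{t,\rho}k^t$. Take finite sets of recipients increasing to the whole process. Their balanced loads increase to $L$ by Lemma 1. A diagonal subsequence of their weights converges, and the limit produces $L$ because each $K_j$ is finite.

By the Palm formula, $M_t$ is the average over $x\in Q$ of $E^0(L^{Q-x})^t$. Every finite set of recipients is eventually internal as $Q-x$ increases to $\mathbb R^d$. This gives the bound and the limit. The expected number of internal recipients is $(\rho+o(1))v$, so $E^0L=\rho$.

Let $\rho<\rho'$ and $\theta=\rho/\rho'$. In the model with intensity $\rho'$, keep each internal recipient with probability $\theta$ and balance those kept. Average the resulting weights over the thinning and divide by $\theta$. This gives weights for all internal recipients. By Jensen's inequality, $M_2(v,\rho')\le\theta^{-2}M_2(v,\rho)$. Now let $v\to\infty$. ∎

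Put $\rho_*=q/(1-q)$, the essential infimum of $\rho(X)$. Since $E(p\rho^2)<\infty$, Lemma 2 gives, for every $\rho_1>\rho_*$,
$$
c(\rho_1)\,e_k(\rho_1)\le\Delta_k\le C\,e_k(\rho_*), \tag{A.1}
$$
with positive constants that do not depend on $k$.

### Proof of Theorem 1

Write $\langle u\rangle=n^{-1}\sum_j\delta_ju_j$, with functions of $x$ evaluated at $X_j$. Constants in this proof may depend on $k$.

*Step 1. The variables $\delta_1K_1^2$ are uniformly integrable in $n$.* Let $K_j(S)$ count only the recipients located in a Borel set $S$. We first show that
$$
E\langle K(S)^2\rangle\le C\,E\{1_S(X)/p(X)\}. \tag{A.2}
$$
Condition on the numbers $n_1\ge k$ of donors and $n_0$ of recipients. Their covariates are independent samples from laws $G$ and $H$, with densities proportional to $fp$ and $f(1-p)$. Let $\psi=1_S\,dH/dG$. Let $C_j$ be the set of locations that have $j$ among their $k$ nearest donors. The binomial second moment and the Cauchy–Schwarz inequality give
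$$
E\Big\{\sum_jK_j(S)^2\,\Big|\,\text{donors}\Big\}\le kn_0H(S)+n_0^2\int\psi^2(x)\sum_{j:\,x\in C_j}G(C_j)\,dG(x).
$$
Fix $x$ and condition on its $k$ nearest donors. Let $B$ be the smallest closed ball centered at $x$ that contains them. The other donors are independent with law $G(\cdot\mid B^c)$. Add one more point with this law. By exchangeability and (C1), each of the $k$ nearest donors satisfies $E\,G(C_j\mid B^c)\le Ck/(n_1-k+1)$. Also $E\,G(B)=k/(n_1+1)$. The inner sum therefore has mean at most $C/n_1$, uniformly in $x$. Since $E(n_0^2/n_1;\,n_1\ge1)\le Cn$, (A.2) follows.

Now write $K_1=K_1(\{p\ge\varepsilon\})+K_1(\{p<\varepsilon\})$. On $\{\delta_1=1\}$, the first term is bounded in $L^4$ by (C2). By (A.2), the second tends to zero in $L^2$ as $\varepsilon\to0$, uniformly in $n$. This proves the claim.

*Step 2. A law of large numbers.* Fix $b$ and partition $\mathbb R^d$ into cubes $Q$ of volume $b/n$, with centers $x_Q$ and sample counts $N_Q$. Let $F(Q)$ be a fixed measurable function of the labeled points in $Q$, rescaled to the unit cube, with $|F(Q)|\le CN_Q$. For continuous $g$ with compact support,
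$$
\frac1n\sum_Qg(x_Q)F(Q)\to\frac1b\int g(x)\,EF(\Pi_x)\,dx\quad\text{in }L^1. \tag{A.3}
$$
Here $\Pi_x$ consists of independent Poisson donors and recipients on the unit cube, with intensities $bf(x)p(x)$ and $bf(x)\{1-p(x)\}$.

Indeed, at each Lebesgue point $x$ of $fp$ and $f(1-p)$, the rescaled configuration in the cube containing $x$ converges to $\Pi_x$ in total variation. For bounded $F$, the means in (A.3) thus converge. Changing one observation changes the left side by $O(1/n)$, so its variance is $O(1/n)$. For general $F$, replace $F$ by $F1\{N_Q\le T\}$. The mean error is at most a constant times the probability that the cube containing $X_1$ has more than $T$ points. This tends to zero as $n\to\infty$ and then $T\to\infty$.

*Step 3. Moments of the loads.* Let $L^b$ be the balanced loads from the internal recipients of these cubes. Apply (A.3) to $F(Q)=\sum_{j\in Q}\min(L^b_j,T)^t$, and remove the truncation by Step 1. For $t=1,2$,
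$$
\langle g\,(L^b)^t\rangle\to E\big[g\,p\,M_t(bfp,\rho)\big]\quad\text{in }L^1. \tag{A.4}
$$
By Lemma 2 and dominated convergence, as $b\to\infty$ the right side tends to $E(gp\rho)$ for $t=1$ and to $E[gp\{\rho^2+e_k(\rho)\}]$ for $t=2$.

Let $n\omega_{n,b}$ be the number of recipients that are not internal. The number of internal ones is $n\langle L^b\rangle$, and $p\rho=1-p$. Taking $t=1$ and $g\uparrow1$ gives
$$
\lim_{b\to\infty}\limsup_{n\to\infty}E\,\omega_{n,b}=0. \tag{A.5}
$$

For arbitrary weights, discarding the recipients that are not internal shows that $\sum_{j\in Q}L_j^t\ge\sum_{j\in Q}(L_j^b)^t$ in every cube. Uniform continuity of $g$ and (A.4) then give, for $g\ge0$,
$$
\langle gL\rangle\ge E(gp\rho)-o_p(1),\qquad\langle gL^2\rangle\ge E[gp\{\rho^2+e_k(\rho)\}]-o_p(1). \tag{A.6}
$$
For balanced weights, Lemma 1 gives $L\ge L^b$. Moreover,
$$
\langle L-L^b\rangle=\omega_{n,b},\qquad\langle L^2-(L^b)^2\rangle\le2T\omega_{n,b}+\langle K^21\{K>T\}\rangle. \tag{A.7}
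$$
By (A.5) and Step 1, both relations in (A.6) then hold with equality. These conclusions extend to all bounded measurable $g\ge0$, by Step 1 and approximation in $L^1(f\,dx)$.

*Step 4. The variance.* Both estimators have the form $\langle cY\rangle$, so $V_n=\langle\sigma^2c^2\rangle$. For (2.1), $c_j=1+L_j$. For (2.2),
$$
c_j=1+\kappa_j+\sum_{i:\,\delta_i=0}(1-w_i)a_{ij},\qquad\kappa_j=\sum_{i:\,\delta_i=0}\frac{W_{ij}}{\sum_lW_{il}}.
$$
Choose $\varepsilon>0$ with $W(u)\ge\varepsilon$ for $|u|\le\varepsilon$. Cover $X_j+h\operatorname{supp}W$ by a bounded number of sets of diameter at most $\varepsilon h$. Each contributes at most $\sup W/\varepsilon$ to $\kappa_j$. Hence $0\le c_j\le C+K_j$.

Condition on $X_1=x$, a Lebesgue point as in Step 2 with $f(x)p(x)>0$. Give mass $(nh^d)^{-1}$ to each point $(X_i-x)/h$. The donor and recipient measures converge vaguely in probability to $f(x)p(x)$ and $f(x)\{1-p(x)\}$ times Lebesgue measure, since the means converge and the variances are $O(1/(nh^d))$. As $W$ is uniformly continuous, the kernel sums converge uniformly over centers within $O(h)$ of $x$. Thus
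$$
\kappa_1\to1-p(x),\qquad\max_{|X_i-x|\le h}|w_i-p(x)|\to0
$$
in probability. Also, with probability tending to one, $k$ donors lie within distance $h$ of $X_1$.

For all weights, $|c_j-\{2-p(X_j)\}-\{1-p(X_j)\}L_j|$ is at most
$$
|\kappa_j-1+p(X_j)|+K_j\max_{|X_i-X_j|\le h}|w_i-p(X_j)|+\#\{i:j\in\mathcal N_i,\ |X_i-X_j|>h\}.
$$
For a given donor this bound tends to zero in probability, and it is at most $C(1+K_j)$. By Step 1,
$$
V_n=\langle\sigma^2(\alpha+\lambda L)^2\rangle+o_p(1),
$$
where $\alpha=1$ for (2.1) and $\alpha=2-p$ for (2.2). In both cases $\alpha,\lambda\ge0$ and $\alpha+\lambda\rho=1/p$. Expanding the square and applying Step 3 proves both assertions about $V_n$.

*Step 5. The limit laws.* With $Z_n=n^{-1/2}\sum_i\{m(X_i)-\mu\}$,
$$
\sqrt n(\hat\mu-\mu-B_n)=Z_n+n^{-1/2}\sum_j\delta_jc_j\{Y_j-m(X_j)\}.
$$
Step 1 gives $\langle c^2\rangle=O_p(1)$ and $\max_j\delta_jc_j=o_p(\sqrt n)$. By the bound on third moments, the last sum has conditional characteristic function $\exp(-t^2V_n/2)+o_p(1)$. Along any subsequence on which $(Z_n,V_n)$ converges in law to $(Z,V)$, the limit is therefore $Z+V^{1/2}Z'$, with $Z'$ an independent standard normal variable. Its variance is $Var\{m(X)\}+EV$. Both parts of the theorem follow. ∎

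### Proof of Theorem 2

The blockwise loads satisfy $L\ge L^b$ and (A.7). By Steps 3–5 and a diagonal argument, it suffices to show that $\sqrt nB_n\to0$ in probability as $n\to\infty$ and then $b\to\infty$. Here
$$
B_n=\frac1n\sum_{i,j}a_{ij}\{m(X_j)-m(X_i)\}.
$$

Let $U_i$ be the position of $X_i$ in its square, rescaled to $[-1/2,1/2]^2$, and put
$$
F(Q)=\sum_{j\in Q}L_j^bU_j-\sum_{i\in Q\text{ internal}}U_i.
$$
By Taylor expansion, the internal recipients contribute $\sqrt b\,n^{-1}\sum_Q\nabla m(x_Q)\cdot F(Q)+o(1)$ to $\sqrt nB_n$. Reflection through the center changes the sign of $F$, because balanced loads are unique. Hence $EF(\Pi_x)=0$, and this contribution tends to zero by (A.3).

Let $r_i$ be the distance from $X_i$ to its $k$th nearest other donor, or zero if there is none. The open discs of radius $r_j/2$ about the donors cover no point more than $k$ times. Otherwise the center of the largest such disc would have $k$ other donors at distance less than its $r_j$. Since $X$ is bounded, $\sum_j\delta_jr_j^2\le C$, and so $nE\{p(X_1)r_1^2\}\le C$.

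Let $A$ be the event that the disc of radius $r_1$ about $X_1$ leaves its square. Given $X_1$, the pair $(r_1,1_A)$ is independent of $\delta_1$. The remaining recipients contribute, in absolute mean, at most
$$
C\sqrt n\,E\{(1-\delta_1)r_11_A\}\le C\big[nE\{p(X_1)r_1^2\}\big]^{1/2}\Big[E\frac{(1-\delta_1)1_A}{p(X_1)}\Big]^{1/2}.
$$
The last factor vanishes in the iterated limit, by (A.5) and the integrability of $1/p$. ∎

### Proof of Theorem 3

We work in the Poisson model with $\rho$ fixed. Constants may depend on $\rho$ and $d$, but not on $k$. Write $D$ and $R$ for the counting measures of donors and recipients.

Call a cube $Q$ of volume $v$ *good* if $D(Q)\ge v/2$ and the recipients in $Q$ have weights that give every donor in $Q$ the load $R(Q)/D(Q)$. The second requirement holds if, for some $r$,
$$
\mathcal W\Big(\frac{R|_Q}{R(Q)},\frac{D|_Q}{D(Q)}\Big)\le r\quad\text{and no recipient in }Q\text{ has more than }k\text{ donors within distance }r. \tag{A.8}
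$$
In that case the transport plan, multiplied by $R(Q)$, supplies the weights.

**Lemma 3.** *In any dimension, if a cube of volume $v\ge1$ fails to be good with probability $\beta$, then $e_k(\rho)\le C(v^{-1}+k^{3/2}\beta^{1/4})$.*

*Proof.* Tile space by translates of $Q$. Use the equalizing weights in good tiles, and the weights $1/k$ for recipients in other tiles. Write the resulting loads as $\tilde L=L'+L''$, according to these two sources. Invariance under the lattice of translations gives
$$
E\sum_{j\in Q}\tilde L_j=\rho v,\qquad E\sum_{j\in Q}L''_j=E\{R(Q);\,Q\text{ not good}\}\le Cv\beta^{1/2}.
$$
For a large cube $Q'$ made of tiles, $\sum_{Q'}(L_j^{Q'})^2\le\sum_{Q'}\tilde L_j^2$. By Lemma 2, $v\,e_k(\rho)\le E\sum_Q(\tilde L_j-\rho)^2$. Now
$$
E\sum_Q(L'_j-\rho)^2\le\frac2vE\{R(Q)-\rho D(Q)\}^2+\rho^2E\{D(Q);\,Q\text{ not good}\}\le C+Cv\beta^{1/2},
$$
$$
E\sum_Q(L''_j)^2\le\Big(E\sum_QL''_j\Big)^{1/2}\Big(E\sum_QK_j^3\Big)^{1/2}\le Cvk^{3/2}\beta^{1/4}.
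$$
These two bounds prove the lemma. ∎

Now let $d=2$ and $Q=[0,\ell)^2$, where $\ell$ is a power of two. Put $\Lambda=(\log\ell)^{3/4}$. Divide the plane into square *cells* of side $s$, a power of two of order $(\log\ell)^{2/3}$. For a measure $\nu$, let $\nu_s$ be the density that is constant on cells and has the same cell masses. Then $\mathcal W(\nu,\nu_s)\le\sqrt2s=o(\Lambda)$.

An event is *overwhelming* if it fails with probability $O(\ell^{-A})$ for every $A$. With $\eta=(\log\ell)^{-1/12}$, Bernstein's inequality shows that the event
$$
|D_s-1|\le\eta,\quad|R_s/\rho-1|\le\eta\quad\text{on }Q^+=[-\ell,2\ell)^2 \tag{A.9}
$$
is overwhelming.

For a function $u$ on $Q$, let $u^\circ$ be $u$ minus its average. Define the seminorm
$$
\|u\|_*=\sup\Big\{\int_Q\varphi u^\circ:\ \varphi\text{ smooth},\ \int_Q|\nabla\varphi|\le1\Big\}.
$$
Let $TV(\varphi)$ be the total variation of an integrable function over the *whole plane*, including any jump on $\partial Q$. We use the scale-invariant Sobolev inequalities
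$$
\|\varphi\|_2\le TV(\varphi),\qquad\|\varphi^\circ\|_{L^2(Q)}\le C\int_Q|\nabla\varphi|. \tag{A.10}
$$

The next lemma is a two-density form of Proposition 1 of Cheng, Otto, Palmieri and Wachtel (2026). The proof of (a) follows Loeper (2006).

**Lemma 4.** *Let $f_0,f_1\ge0$ be bounded and compactly supported, with equal integrals.*

*(a) If $f_0,f_1\le M$, then $\int\varphi(f_0-f_1)\le M\,\mathcal W(f_0,f_1)\,TV(\varphi)$. If both are also supported in $Q$, then $\|f_0-f_1\|_*\le M\,\mathcal W(f_0,f_1)$.*

*(b) If both are supported in $Q$ and are at least $M'>0$ there, then $\mathcal W(f_0,f_1)\le\|f_0-f_1\|_*/M'$.*

*Proof.* (a) Let $T$ be the optimal map from $f_0$ to $f_1$ for the cost $|x-y|^t$, $t>1$. For every $r>1$, the integral of the $r$th power of the density is convex along the interpolation $x\mapsto(1-u)x+uTx$, $0\le u\le1$ (Ambrosio, Gigli and Savaré (2008, Proposition 9.3.9)). Letting $r\to\infty$ shows that the interpolating densities are at most $M$. They are supported in the convex hull $\Omega$ of the two supports.

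For smooth $\varphi$, integrate $\nabla\varphi$ along the interpolation. Hölder's inequality, with $1/t+1/t'=1$, gives
$$
\int\varphi(f_0-f_1)\le\Big(M\int_\Omega|\nabla\varphi|^{t'}\Big)^{1/t'}\Big(\int f_0\Big)^{1/t}\mathcal W(f_0,f_1).
$$
Let $t\to\infty$. General $\varphi$ are handled by mollification.

(b) Put $r=\|f_0-f_1\|_*/M'$, which we may assume positive. For a closed set $S$, let $S^r$ be its closed $r$-neighborhood, $A=(S^r\setminus S)\cap Q$, and $\varphi=(1-\operatorname{dist}(\cdot,S)/r)_+$. Then
$$
\int_{S^r}f_1-\int_Sf_0=\int_A\{\varphi f_0+(1-\varphi)f_1\}-\int\varphi(f_0-f_1)\ge M'|A|-\|f_0-f_1\|_*\frac{|A|}r=0.
$$
This is the Hall–Strassen criterion for $\mathcal W\le r$. ∎

**Lemma 5.** *Attach independent copies of a random variable to the unit squares of $Q$. Suppose that it has mean zero, variance $\tau^2>0$, and a moment generating function finite near zero. Let $u$ equal, on each cell, the average of these copies over the cell. Fix $\varepsilon>0$.*

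*(a) The event $\|u\|_*\le(\tau\gamma+\varepsilon)\Lambda$ is overwhelming.*

*(b) With probability tending to one, there is a function $\varphi$ vanishing outside $Q$, with $0<TV(\varphi)<\infty$, such that $\int\varphi u\ge(\tau\gamma-\varepsilon)\Lambda\,TV(\varphi)$.*

*Proof.* We may take $\tau=1$. We first treat standard normal variables, for which we write $g$ in place of $u$.

*The Gaussian case of (a).* Let $\nu$ be as in (3.1). The event $|\nu_s-1|\le\eta$ on $Q$ is overwhelming. On it, Lemma 4 gives $\|\nu_s\|_*=(1+o(1))\mathcal W(\nu,\mathrm{Leb}|_Q)+O(s)$. Both quantities are always bounded by a power of $\ell$, so $E\|\nu_s\|_*\sim\gamma\Lambda$.

Lemma 4 of Cheng, Otto, Palmieri and Wachtel (2026) provides a coupling under which $E\big|\|\nu_s\|_*-\|g\|_*\big|\le Cs^{-1}\log\ell$. They express the seminorm as a supremum over sets, which is the same by the coarea formula. Hence $E\|g\|_*\sim\gamma\Lambda$. By (A.10), each normal variable in the supremum defining $\|g\|_*$ has variance at most $C$. Gaussian concentration gives, for large $\ell$,
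$$
P\big(\big|\|g\|_*-\gamma\Lambda\big|>\varepsilon\Lambda\big)\le2\exp\{-c\varepsilon^2(\log\ell)^{3/2}\}. \tag{A.11}
$$

*The Gaussian case of (b).* A set that nearly attains $\|g\|_*$ may have a long boundary on $\partial Q$, which $TV$ counts. We cancel this boundary against that of a second set.

Consider smooth simple curves $\Gamma$ that either are closed inside $Q$ or cross $Q$ between two boundary points. Call $S$ *simple* if it is one of the two components into which such a curve $\Gamma_S$ divides $Q$. Write $|\Gamma_S|$ for the length of the curve.

By Sard's theorem, almost every level set of a smooth $\varphi$ in $Q$ is a finite disjoint union of these curves. At such a level $t$, the function $1\{\varphi>t\}$ is a constant plus a sum of indicators of simple sets, one for each curve. Since $\int_Qg^\circ=0$, the coarea formula gives
$$
\|g\|_*\le\sup_{S\text{ simple}}\frac1{|\Gamma_S|}\int_Sg^\circ. \tag{A.12}
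$$
The relative isoperimetric inequality states that $\min(|S|,|Q\setminus S|)\le C|\Gamma_S|^2$. With probability tending to one, $|g^\circ|\le1$ on $Q$, and then the sets with $|\Gamma_S|<1$ have bounded ratios in (A.12). By (A.11), these sets may be discarded.

The trace of a simple set on $\partial Q$ is an arc, possibly empty or all of $\partial Q$. Divide the remaining simple sets into $O(\ell^4)$ deterministic classes, so that any two traces in a class differ in length at most $2/\ell$, in the sense of symmetric difference. For each class $\mathcal C$, put
$$
U^\pm_{\mathcal C}=\sup_{S\in\mathcal C}\frac{\pm1}{|\Gamma_S|}\int_Sg^\circ.
$$
By symmetry, $U^+_{\mathcal C}$ and $U^-_{\mathcal C}$ have the same mean. Each is a supremum of centered normal variables of variance at most $C$. Gaussian concentration and a union bound give
$$
\max_{\mathcal C}|U^+_{\mathcal C}-U^-_{\mathcal C}|=O_p(\sqrt{\log\ell})=o_p(\Lambda).
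$$
By (A.11) and (A.12), one class therefore contains sets $S$ and $S'$ with
$$
\int_Sg^\circ\ge(\gamma-o_p(1))\Lambda|\Gamma_S|,\qquad-\int_{S'}g^\circ\ge(\gamma-o_p(1))\Lambda|\Gamma_{S'}|.
$$
Take $\varphi=1_S-1_{S'}$. The traces nearly cancel, so
$$
TV(\varphi)\le|\Gamma_S|+|\Gamma_{S'}|+2/\ell\le(1+1/\ell)(|\Gamma_S|+|\Gamma_{S'}|).
$$
Thus, with probability tending to one, $\varphi\ne0$ and $\int\varphi g^\circ\ge(\gamma-o_p(1))\Lambda\,TV(\varphi)$.

*General variables.* Order the unit squares so that each dyadic square is a run of consecutive indices. Komlós, Major and Tusnády (1976) couple $N$ variables of the given kind with normal ones, so that the largest difference of partial sums exceeds $C\log N+x$ with probability at most $Ce^{-cx}$. Hence, except with probability $O(\ell^{-A})$, $|\int_J(u-g)|\le C_A\log\ell$ for all dyadic squares $J$ of side at least $s$.

Let $\varphi_J$ be the average of $\varphi$ on $J$. Telescoping gives
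$$
\int_Q\varphi(u-g)^\circ=\sum_{J:\ \mathrm{side}(J)>s}\ \sum_{J'\text{ a child of }J}(\varphi_{J'}-\varphi_J)\int_{J'}(u-g).
$$
Poincaré's inequality bounds $|\varphi_{J'}-\varphi_J|$ by $C\,\mathrm{side}(J)^{-1}\int_J|\nabla\varphi|$. Summing over the scales gives $\|u-g\|_*\le C_As^{-1}\log\ell=o(\Lambda)$. This proves (a), and proves (b) with $u^\circ$ in place of $u$.

Finally, the average of $u$ is $O_p(1/\ell)$, and $|\int\varphi|\le\ell\|\varphi\|_2\le\ell\,TV(\varphi)$. Restoring the average changes $\int\varphi u$ by only $O_p(1)TV(\varphi)$. ∎

We apply Lemma 5 to $u=R_s/\rho-D_s$, for which $\tau^2=1+1/\rho$. Put $r_k=\sqrt{k/\pi}$. For fixed $\theta>0$, choose $\ell=\ell_k$ so that $\tau\gamma\Lambda/r_k\to\theta$. Then
$$
\log\ell\sim\theta^{4/3}\Big(\frac{k}{\pi\tau^2\gamma^2}\Big)^{2/3}, \tag{A.13}
$$
and $k$ has order $(\log\ell)^{3/2}$.

*Upper bound: $\theta<1$.* Let $\bar R=R(Q)/\ell^2$ and $\bar D=D(Q)/\ell^2$. On $Q$, put $f_0=R_s/\bar R$ and $f_1=D_s/\bar D$, so that
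$$
f_0-f_1=u+(\rho/\bar R-1)R_s/\rho-(1/\bar D-1)D_s.
$$
Lemma 5(a) also applies to $R_s/\rho-1$ and to $D_s-1$, and the seminorm ignores constants. Together with (A.9) and Lemma 4(b), this shows that the first condition in (A.8) is overwhelming for $r=(1+\theta)r_k/2$.

The second condition fails with probability at most $\rho\ell^2e^{-ck}$, by the Poisson tail bound. So $Q$ is good with overwhelming probability, and Lemma 3 yields
$$
e_k(\rho)\le C\ell^{-2}. \tag{A.14}
$$

*Lower bound: $\theta>1$.* Take weights that produce the loads $L_j$ of the Poisson model. Keep only the pairs $(i,j)$ with at least one member in $Q$, and transport mass $a_{ij}/\rho$ along each pair.

With probability tending to one, all these pairs have length at most $r=(1+\eta)r_k$. Indeed, a longer pair requires a recipient at some $x$ with fewer than $k$ donors within distance $\max\{r,\operatorname{dist}(x,Q)\}$. The expected number of such recipients is at most $C\ell^2e^{-c\eta^2k}+o(1)=o(1)$.

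Let $f_0$ and $f_1$ be the cell averages of the two marginals of this transport. They are supported in $Q^+$, and
$$
\mathcal W(f_0,f_1)\le r+2\sqrt2s=(1+o(1))r_k.
$$
Let $z$ be the cell average of the signed measure with mass $(L_j-\rho)/\rho$ at donor $j$. Then $f_0\le R_s/\rho$ and $f_1\le D_s+z$, with equality on $Q$.

Put $T=\sum_{j\in Q^+}(L_j-\rho)^2$, and suppose that $T\le1$ and (A.9) holds. Each cell of $Q^+$ then contains at most $2s^2$ donors. The Cauchy–Schwarz inequality gives
$$
\sup_{Q^+}|z|\le\frac{\sqrt2}{\rho s},\qquad\|z\|_{L^2(Q^+)}\le\frac{\sqrt2}\rho.
$$
In particular $f_0,f_1\le1+o(1)$. By Lemma 4(a) and (A.10), every $\varphi$ of bounded variation that vanishes outside $Q$ satisfies
$$
\int\varphi u=\int\varphi(f_0-f_1)+\int\varphi z\le(1+o(1))\,r_k\,TV(\varphi).
$$
This contradicts Lemma 5(b), because $\tau\gamma\Lambda\sim\theta r_k$ and $\theta>1$. Hence $P(T>1)\to1$. Since $ET=9\ell^2e_k(\rho)$,
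$$
e_k(\rho)\ge(1-o(1))/(9\ell^2). \tag{A.15}
$$

Insert (A.13) in (A.14) and (A.15), and let $\theta\to1$ from each side. This gives
$$
\lim_{k\to\infty}k^{-2/3}\log e_k(\rho)=-2\Big\{\frac{\rho}{(1+\rho)\pi\gamma^2}\Big\}^{2/3}.
$$
Since $\rho_*/(1+\rho_*)=q$, (3.2) follows from (A.1) on letting $\rho_1\downarrow\rho_*$. ∎

### Proof of Theorem 4

Fix $\rho$ and put $q_\rho=\rho/(1+\rho)\le\min(1,\rho)$.

*Upper bound on $e_k$.* We use the theorem of Shor and Yukich (1991), in the form given by García Trillos and Slepčev (2015, Theorem 1.1). For $d\ge3$, the empirical law of $N$ uniform points in the unit cube is within $\mathcal W$-distance $C(\log N/N)^{1/d}$ of the uniform law, except with probability $O(N^{-8})$. Here $C$ depends only on $d$.

Take a cube of volume $v=\exp(c_dq_\rho k)$ and condition on its two counts. Except with probability $O(v^{-8})$, both counts are within a factor two of their means, and the distance in (A.8) is at most
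$$
C'(\log v/q_\rho)^{1/d}=C'(c_dk)^{1/d},
$$
where $C'$ depends only on $d$. Let $r$ be the radius of a ball of volume $k/2$. For small $c_d$, the last bound is at most $r$.

The second condition in (A.8) fails with probability at most $\rho v\exp\{-(\log2-1/2)k\}$, which is also $O(v^{-8})$ for small $c_d$. Lemma 3 gives
$$
e_k(\rho)\le C\exp(-c_dq_\rho k). \tag{A.16}
$$

*Lower bounds on $e_k$.* Given the donors, the count $K$ of the typical donor is Poisson. Its mean is $\rho$ times the volume of the region that can use this donor, and that volume has expectation $k$. By Jensen's inequality, $K=0$ with probability at least $e^{-\rho k}$. Hence
$$
e_k(\rho)\ge\rho^2e^{-\rho k}. \tag{A.17}
$$

For a bound uniform in $\rho$, let $B$ be the ball about the origin whose radius $r$ satisfies $|3B|=k/4$. Cover the boundary of $3B$ by a bounded number of balls of radius $r/2$. The probability that $B$ and all these balls each contain at least $k$ donors is at least $e^{-C''k}$, with $C''$ depending only on $d$. This follows from the Poisson probabilities and the positive correlation of increasing events.

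On this event, any $x\notin3B$ has $k$ donors within distance $|x|-2r$, and so cannot use a donor in $B$. Independently, $R(3B)\le\rho k/2$ with probability at least $1/2$. When both events occur, the donors in $B$ have average load at most $\rho/2$, and $\sum_{j\in B}(L_j-\rho)^2\ge k\rho^2/4$. Since $|B|\le k$,
$$
e_k(\rho)\ge\rho^2e^{-C''k}/8. \tag{A.18}
$$

Finally, $\min(\rho,C'')\le(1+C'')q_\rho$. Combining (A.16)–(A.18) with (A.1), and letting $\rho_1\downarrow\rho_*$, proves (3.3). ∎
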